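# Which operators are of the form $A+L^*BL$? Hidden convexity, paramonotonicity, and the number of summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, the operator $A+L^*BL$ built from maximally monotone $A$ and $B$ need not be maximally monotone. Bauschke, Moursi, and Singh noticed that it nevertheless retains unexpected regularity. We determine exactly how much. In Euclidean space, such operators are precisely the monotone operators whose graph is an $F_\sigma$ set and contains the segment between any two of its points at which the monotonicity inequality is tight. We also give a characterization in Hilbert space, and characterizations for subdifferential data and, in Euclidean space, for paramonotone data. Finally, every finite sum of maximally monotone operators on a Euclidean space is a sum of two, whereas on every infinite-dimensional Hilbert space and for every $m$, some sum of $m+1$ is not a sum of $m$.

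## 1 Introduction

Our setting is that of Eckstein-Ferris-Pennanen-Robinson duality [4, 11, 13]:

$$X,Y \text{ are real Hilbert spaces},\qquad L\colon X\to Y \text{ is bounded and linear},\tag{1}$$

and $A\colon X\rightrightarrows X$ and $B\colon Y\rightrightarrows Y$ are maximally monotone. The primal problem asks for a point in $Z:=\operatorname{zer}T$, where

$$T=A+L^*BL.\tag{2}$$

No constraint qualification is imposed. Even so, Bauschke, Moursi, and Singh [2, Corollaries 3.3, 5.3, and 6.3] proved three regularity properties. The set $Z$ is always convex. It is closed if $A$ and $B$ are paramonotone. If $A=\partial f$ and $B=\partial g$, then it is either empty or all of $\operatorname{argmin}(f+g\circ L)$. They call the first two facts surprising, since $T$ need not be maximal.

This suggests the converse question: *which operators have the form (2)?* Call $T\colon X\rightrightarrows X$ a *composite* if (2) holds for some $Y,A,L,B$. Call it a *p-composite* if $A$ and $B$ can be chosen paramonotone, and a *$\partial$-composite* if they can be chosen to be subdifferential operators. From now on,

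$$\operatorname{gra}T\neq\varnothing.\tag{3}$$

The following consequence of Theorems 4.3 and 5.1 illustrates the answer.

**Example 1.1.** Let $X=\mathbb R$. The restriction of $\operatorname{Id}$ to $\mathbb Q$ is a $\partial$-composite, with $Y=\mathbb R^2$. Neither the restriction of $\operatorname{Id}$ to $\mathbb R\smallsetminus\mathbb Q$ nor the restriction of the zero operator to $\mathbb Q$ is a composite.

We obtain the following results.

- We characterize composites (Theorem 4.1). If $\dim X<\infty$, then the convexity found in [2], applied to all skew affine perturbations, is the only constraint besides monotonicity, convex values, and an $F_\sigma$ graph (Theorem 4.3).
- We characterize $\partial$-composites (Theorem 5.1) and, if $\dim X<\infty$, p-composites (Theorem 6.2). The latter obey an additional constraint on recession cones.
- We characterize finite sums of maximally monotone operators when $\dim X<\infty$; two summands always suffice (Theorem 7.1). When $\dim X=\infty$, each additional summand produces new operators (Theorem 7.3).

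Earlier work on (2) has concentrated on conditions for maximality; see [11, 13, 16] and, recently, [8]. The closest structural results that we know concern *representable* operators. Martínez-Legaz and Svaiter [9] showed that in Euclidean space these are the intersections of maximally monotone operators. García and Lassonde [5] showed that they include the variational substitutes for sums and compositions. Representable operators have closed graphs, so these results do not describe (2) itself. We are not aware of an earlier characterization of pointwise sums or compositions. Borrowed techniques are credited where they appear.

Section 2 reduces $Y$ to $X\times\mathbb R$, and Section 3 supplies two tools from convex analysis. The general, subdifferential, and paramonotone cases occupy Sections 4, 5, and 6. Sums are treated in Section 7.

Unexplained notation is as in [1]. In particular, $\Gamma_0$ denotes the proper lower semicontinuous convex functions, $\operatorname{rec}$ the recession cone, and $\sigma_Q$ the support function of $Q$.

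## 2 One extra dimension is enough

For $z=(x,u)$, set $c(z):=\langle x,u\rangle$. Points $z_0,z_1$ form a *skew pair* if $c(z_0-z_1)=0$. A monotone operator is *paramonotone* if, whenever its graph contains a skew pair $(x_0,u_0),(x_1,u_1)$, it also contains $(x_0,u_1)$ and $(x_1,u_0)$. For every convex combination,

$$\sum_i\lambda_ic(z_i)-c\Big(\sum_i\lambda_iz_i\Big)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\,c(z_i-z_j).\tag{4}$$

**Fact 2.1** (see [1, Chapters 20–25] and [14, Theorem 12.41 and Corollary 12.44]). *Let $M,M'$ be maximally monotone on a Hilbert space $\mathcal H$, and let $\Lambda$ be a bounded linear operator from a Hilbert space into $\mathcal H$.*

(i) *Every monotone operator has a maximally monotone extension. The resolvents $J_M=(\operatorname{Id}+M)^{-1}$ are exactly the firmly nonexpansive maps $\mathcal H\to\mathcal H$ (Minty).*

(ii) *The Fitzpatrick function $F_M\in\Gamma_0(\mathcal H\times\mathcal H)$ satisfies $F_M\ge c$, with equality exactly on $\operatorname{gra}M$.*

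(iii) *The graph of $M$ is sequentially closed in the strong$\times$weak topology. The sets $Mx$ and $\overline{\operatorname{dom}}\,M$ are closed and convex, and $\operatorname{rec}(Mx)=N_{\overline{\operatorname{dom}}M}(x)$ for $x\in\operatorname{dom}M$.*

(iv) *$M+M'$ is maximally monotone if $\operatorname{dom}M'$ meets $\operatorname{int}\operatorname{dom}M$, or if $\dim\mathcal H<\infty$ and $\operatorname{ri}\overline{\operatorname{dom}}\,M'$ meets $\operatorname{ri}\overline{\operatorname{dom}}\,M$. The operator $\Lambda^*M\Lambda$ is maximally monotone if $\operatorname{ran}\Lambda$ meets $\operatorname{int}\operatorname{dom}M$.*

(v) *Paramonotonicity and cyclic monotonicity are preserved by inverses, sums, Cartesian products, and $M\mapsto\Lambda^*M\Lambda$. The operator $M$ is a subdifferential operator if and only if it is cyclically monotone.*

Passing to $A\times B$ and $x\mapsto(x,Lx)$, we may write every composite as $L^*BL$. The same device shows that every finite sum $\sum_jL_j^*B_jL_j$ is a composite. Both remarks also apply to p-composites and $\partial$-composites. Set

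$$E\colon X\to X\times\mathbb R\colon x\mapsto(x,0).$$

**Proposition 2.2.** *Every composite equals $E^*\widehat BE$ for some maximally monotone $\widehat B$ on $X\times\mathbb R$. For a p-composite, $\widehat B$ can be chosen paramonotone. For a $\partial$-composite, it can be chosen to be a subdifferential operator.*

*Proof.* Write $T=L^*BL$, and set

$$P:=\{(v,s)\in Y\times\mathbb R\mid s+\tfrac12\|v\|^2\le0\},\qquad D:=\big((B^{-1}\times0)+N_P\big)^{-1}.$$

Because $\operatorname{ran}B\times\mathbb R$ meets $\operatorname{int}P$, the operator $D$ is maximally monotone. We have $(v,s)\in D(y,t)$ if and only if

$$(v,s)\in P,\qquad t\ge0,\qquad t\big(s+\tfrac12\|v\|^2\big)=0,\qquad v\in B(y-tv).$$

For $t>0$, the last inclusion is solved by $v=(y-J_{tB}y)/t$. Thus $Y\times\left]0,+\infty\right[\subseteq\operatorname{dom}D$. Hence $\widehat B:=\Lambda^*D\Lambda$ is maximally monotone, where $\Lambda(x,t):=(Lx,t)$. Moreover,

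$$\widehat B(x,0)=\{(L^*v,s)\mid v\in BLx,\ s\le-\tfrac12\|v\|^2\},$$

so $E^*\widehat BE=T$. The other assertions follow from Fact 2.1(v). $\square$

**Remark 2.3.** The new variable is the parameter of the Yosida approximation of $B$, which also underlies the variational composition of [12]. For $B=\partial g$, the construction reflects the classical joint convexity of the Moreau envelope in its argument and its parameter.

## 3 Prescribing where an infimum is attained

**Proposition 3.1.** *Let $\mathcal H$ be a Hilbert space, and let $F\in\Gamma_0(\mathcal H)$ and $\varphi\in\Gamma_0(\mathcal H\times\mathbb R)$ satisfy $\operatorname{dom}\varphi\cap\operatorname{epi}F\ne\varnothing$. Then there is $H\in\Gamma_0(\mathcal H\times\mathbb R)$ such that*

$$(\forall z\in\mathcal H)\quad\inf_{s\in\mathbb R}H(z,s)=F(z),$$

*and, for $z\in\operatorname{dom}F$, the infimum is attained if and only if $(z,F(z))\in\operatorname{dom}\varphi$.*

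*Proof.* For $\xi=(z,\rho)$, set $\delta(\xi):=\rho-F(z)$. This function is concave and upper semicontinuous. Let $\Sigma$ be the closed convex hull of the union of the nonempty convex sets

$$\begin{aligned}\Sigma_0&:=\{(\xi,s)\mid s\ge\|\xi\|^2,\ s\ge\varphi(\xi),\ \delta(\xi)\ge0\},\\ \Sigma_1&:=\{(\xi,s)\mid s\ge\|\xi\|^2,\ s>0,\ \delta(\xi)\ge1/s\}.\end{aligned}$$

We claim that

$$(\exists s)\ (\xi,s)\in\Sigma\quad\Leftrightarrow\quad\delta(\xi)>0\ \text{ or }\ \big[\delta(\xi)=0\text{ and }\xi\in\operatorname{dom}\varphi\big].\tag{5}$$

The implication "$\Leftarrow$" is clear, as is $\delta\ge0$ on $\Sigma$. Suppose that $(\xi,s)\in\Sigma$ and $\delta(\xi)=0$. Write

$$(\xi,s)=\lim_k\big[(1-\lambda_k)(\xi_k,s_k)+\lambda_k(\xi_k',s_k')\big]$$

with $\lambda_k\in[0,1]$, $(\xi_k,s_k)\in\Sigma_0$, and $(\xi'_k,s'_k)\in\Sigma_1$. Since $s_k\ge0$, there is $\beta>0$ with $\lambda_ks_k'\le\beta$ for all $k$. Then

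$$0=\delta(\xi)\ge\limsup\lambda_k/s_k'\ge\limsup\lambda_k^2/\beta.$$

So $\lambda_k\to0$ and $\|\lambda_k\xi_k'\|^2\le\lambda_k\beta\to0$. Hence $\xi_k\to\xi$ and $\varphi(\xi)\le\liminf s_k\le s$. This proves (5).

Now set $H(z,s):=\inf\{\rho\mid(z,\rho,s)\in\Sigma\}$, a convex function. On the closed set $\Sigma$ we have $\rho\ge F(z)$, and $F$ has a continuous affine minorant. Therefore $H\in\Gamma_0(\mathcal H\times\mathbb R)$, and the infimum defining $H$ is attained whenever it is finite. The result follows from (5). $\square$

The next statement goes back to Klee's study of projections of convex sets [7]. We include a proof for completeness.

**Fact 3.2.** *A nonempty convex subset $D$ of a Euclidean space is the domain of a function in $\Gamma_0$ if and only if it is an $F_\sigma$ set.*

*Proof.* Necessity follows by considering sublevel sets. Conversely, write $D=\bigcup_{k\ge1}D_k$, where the $D_k$ are compact and increasing, and $\|\xi\|\le k$ on $D_k$. The closed convex hull of $W:=\bigcup_kD_k\times\left[k^2,+\infty\right[$ is the epigraph of some $\varphi\in\Gamma_0$ with $D\subseteq\operatorname{dom}\varphi$.

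By Carathéodory's theorem, each $(\xi,s)\in\operatorname{epi}\varphi$ is a limit, as $j\to\infty$, of convex combinations $\sum_{i=1}^N\lambda_{ij}(\xi_{ij},s_{ij})$ of points of $W$, with $N$ fixed. We may assume that $\lambda_{ij}\to\lambda_i$. The products $\lambda_{ij}s_{ij}$ are bounded. If $\lambda_i=0$, then $\|\lambda_{ij}\xi_{ij}\|^2\le\lambda_{ij}^2s_{ij}\to0$. If $\lambda_i>0$, then $(\xi_{ij})_j$ stays in one $D_k$. Passing to a subsequence gives $\xi\in\operatorname{conv}D=D$. $\square$

## 4 The general case

**Theorem 4.1 (composites in Hilbert space).** *$T$ is a composite if and only if it is monotone and there is $\varphi\in\Gamma_0(X\times X\times\mathbb R)$ such that*

$$u\in Tx\quad\Leftrightarrow\quad\varphi\big(x,u,\langle x,u\rangle\big)<+\infty.\tag{6}$$

*Proof.* "$\Rightarrow$": Write $T=L^*BL$, which is monotone, and set

$$\varphi(x,u,\rho):=\inf\{\|v\|\mid L^*v=u,\ F_B(Lx,v)\le\rho\}.$$

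The constraints define a closed convex set of points $(x,u,\rho,v)$, and bounded sequences in $Y$ have weak cluster points. Hence $\varphi$ is convex and lower semicontinuous. Since $\langle x,L^*v\rangle=\langle Lx,v\rangle$, Fact 2.1(ii) yields (6). By (3), $\varphi$ is proper.

"$\Leftarrow$": Let $M$ be a maximally monotone extension of $T$. Apply Proposition 3.1 to $F_M$ and $\varphi$. The resulting $H\in\Gamma_0(X\times X\times\mathbb R)$ satisfies $\inf_sH(\cdot,\cdot,s)=F_M\ge c$ and

$$u\in Tx\quad\Leftrightarrow\quad(\exists s)\ H(x,u,s)=\langle x,u\rangle.\tag{7}$$

For $(w,r)\in X\times\mathbb R$, define

$$\Psi(w,r):=(x-u,-s),\quad\text{where }(x,u,s):=\operatorname{Prox}_H(w,w,r).\tag{8}$$

Let $\Delta$ denote differences corresponding to two arguments. Since $\operatorname{Prox}_H$ is firmly nonexpansive,

$$\begin{aligned}\|\Delta\Psi\|^2+\|(\Delta x+\Delta u,\Delta s)\|^2&=2\|(\Delta x,\Delta u,\Delta s)\|^2\\&\le2\langle(\Delta x+\Delta u,\Delta s),(\Delta w,\Delta r)\rangle\\&\le\|(\Delta x+\Delta u,\Delta s)\|^2+\|(\Delta w,\Delta r)\|^2.\end{aligned}$$

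Thus $\Psi$ is nonexpansive, and $\frac12(\operatorname{Id}+\Psi)=J_B$ for a maximally monotone $B$ on $X\times\mathbb R$. We show that $T=E^*BE$. Set

$$\Theta_w(x,u,s):=H(x,u,s)-\langle x,u\rangle+\tfrac12\|x+u-w\|^2\ge0.$$

This function differs by a constant from $H(x,u,s)+\frac12\|x-w\|^2+\frac12\|u-w\|^2$. Hence it is convex, and $\operatorname{Prox}_H(w,w,r)$ is the unique minimizer of $\Theta_w+\frac12(s-r)^2$. By Minty's theorem, $w=x'+u'$ for some $(x',u')\in\operatorname{gra}M$. Taking the infimum over $s$ at this point gives $\inf\Theta_w=0$.

Let $u\in Tx$. Choose $r$ with $H(x,u,r)=\langle x,u\rangle$, and put $w:=x+u$. Then $\operatorname{Prox}_H(w,w,r)=(x,u,r)$. So $J_B(w,r)=(x,0)$, that is, $(u,r)\in B(x,0)$.

Conversely, let $(u_0,r)\in B(x_0,0)$. Put $w:=x_0+u_0$ and $(x,u,s):=\operatorname{Prox}_H(w,w,r)$. The equation $J_B(w,r)=(x_0,0)$ says that $s=r$ and $x-u=x_0-u_0$. Since $s=r$, the optimality condition for the proximal point reads $0\in\partial\Theta_w(x,u,s)$. Therefore $\Theta_w(x,u,s)=0$. It follows that $x+u=w$ and, by (7), that $u\in Tx$. Altogether, $(x_0,u_0)=(x,u)\in\operatorname{gra}T$. $\square$

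**Remark 4.2.** The first half of the proof uses Fitzpatrick functions in the way familiar from sum and chain rules; see, e.g., [16]. Formula (8) adapts the extension formula of Bauschke and Wang [3, Theorem 2.10]. The role of Proposition 3.1 is to ensure that the extension adds no unwanted points to $E^*BE$. Taking for $\varphi$ the indicator function of an epigraph shows that every representable operator is a composite.

We call $T$ *skew-convex* if $\operatorname{gra}T$ contains the segment joining each skew pair in $\operatorname{gra}T$.

**Theorem 4.3 (composites in Euclidean space).** *Suppose that $\dim X<\infty$. Then the following are equivalent:*

(i) *$T$ is a composite.*

(ii) *$T$ is monotone and skew-convex, and $\operatorname{gra}T$ is an $F_\sigma$ set.*

(iii) *$T$ is monotone and convex-valued, $\operatorname{gra}T$ is an $F_\sigma$ set, and $\operatorname{zer}(T+S-b)$ is convex for every $b\in X$ and every linear $S=-S^*$.*

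*Proof.* (i)$\Rightarrow$(ii): Use (6). The function $z\mapsto\varphi(z,c(z))$ is lower semicontinuous, so its domain is an $F_\sigma$ set. By (4), $c$ is affine on the segment joining a skew pair. This gives skew-convexity.

(ii)$\Rightarrow$(i): The set $D:=\operatorname{conv}\{(z,c(z))\mid z\in\operatorname{gra}T\}$ is $\sigma$-compact. By Fact 3.2, $D=\operatorname{dom}\varphi$ for some $\varphi\in\Gamma_0$. Suppose that $(z,c(z))=\sum_i\lambda_i(z_i,c(z_i))$ is a convex combination with $\lambda_i>0$ and $z_i\in\operatorname{gra}T$. By (4) and monotonicity, $c(z_i-z_j)=0$ for all $i,j$. By polarization, $c$ vanishes on the span of these differences. Hence any two points of $\operatorname{conv}\{z_i\}$ form a skew pair, and induction on the number of points gives $z\in\operatorname{gra}T$. Thus (6) holds, and Theorem 4.1 applies.

(ii)$\Rightarrow$(iii): Any two points of $\{x\}\times X$ form a skew pair, as do any two points of $\operatorname{gra}(b-S)$.

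(iii)$\Rightarrow$(ii): Let $(x,u)$ and $(x+d,u+e)$ be a skew pair in $\operatorname{gra}T$. If $d=0$, use the convexity of $Tx$. Otherwise, set

$$Sy:=\frac{\langle y,e\rangle d-\langle y,d\rangle e}{\|d\|^2},\qquad b:=u+Sx.$$

Then $S=-S^*$ and $Sd=-e$, so $x$ and $x+d$ are zeros of $T+S-b$. Hence so is $x+\lambda d$ for $\lambda\in[0,1]$. This means that $u+\lambda e\in T(x+\lambda d)$. $\square$

The assumption on the dimension cannot be dropped, even for closed graphs.

**Example 4.4.** Let $X=\ell^2$, let $M:=\operatorname{diag}(1/k)$, and let $T$ be the restriction of $M$ to the unit sphere. Then $T$ has a closed graph and is strictly monotone, hence skew-convex. However, $T$ is not a composite.

*Proof.* Suppose that (6) holds. Then the sphere is the union of the sets

$$\{x\mid\|x\|\le1,\ \varphi(x,Mx,\langle x,Mx\rangle)\le k\},\qquad k\ge1.$$

These sets are weakly compact because $M$ is compact. As they lie in the sphere, they are norm compact. So $\ell^2$ is $\sigma$-compact, which contradicts Baire's theorem. $\square$

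**Corollary 4.5 (solution sets).** *A nonempty set $Z\subseteq X$ is the primal solution set of some triple $(A,L,B)$ if and only if it is the domain of a function in $\Gamma_0(X)$. If $\dim X<\infty$, these are the nonempty convex $F_\sigma$ sets.*

*Proof.* By (6), $\operatorname{zer}T=\operatorname{dom}\varphi(\cdot,0,0)$. Conversely, if $Z=\operatorname{dom}\psi$ with $\psi\in\Gamma_0(X)$, then the monotone operator with graph $Z\times\{0\}$ satisfies (6) with $\varphi(x,u,\rho)=\psi(x)+\iota_{\{0\}}(u)$. The last assertion is Fact 3.2. $\square$

## 5 The subdifferential case and total duality

Applied to linear perturbations, [2, Corollary 6.3] says that a $\partial$-composite arises from a subdifferential operator by discarding certain slopes altogether. We now determine which sets of slopes can remain.

**Theorem 5.1.** *The following are equivalent:*

(i) *$T$ is a $\partial$-composite.*

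(ii) *There are $h\in\Gamma_0(X)$ and $\varphi\in\Gamma_0(X\times\mathbb R)$ such that $Tx=\{u\in\partial h(x)\mid(u,h^*(u))\in\operatorname{dom}\varphi\}$ for all $x$.*

*If $\dim X<\infty$, then they are also equivalent to:*

(iii) *$T$ is convex-valued, and there are $h\in\Gamma_0(X)$ and an $F_\sigma$ set $R\subseteq X$ such that $Tx=R\cap\partial h(x)$ for all $x$.*

*Given $h$ as in (ii) or (iii), one can arrange that $T=E^*(\partial g)E$ and $g\circ E=h$.*

*Proof.* (i)$\Rightarrow$(ii): Write $T=L^*(\partial g)L$. By (3), $h:=g\circ L\in\Gamma_0(X)$. As in Theorem 4.1, the function

$$\varphi(u,\rho):=\inf\{\|v\|\mid L^*v=u,\ g^*(v)\le\rho\}$$

belongs to $\Gamma_0(X\times\mathbb R)$. We always have

$$g(Lx)+g^*(v)\ge h(x)+h^*(L^*v)\ge\langle Lx,v\rangle.$$

Hence $v\in\partial g(Lx)$ if and only if $L^*v\in\partial h(x)$ and $g^*(v)\le h^*(L^*v)$. This yields (ii).

(ii)$\Rightarrow$(i): Apply Proposition 3.1 to $h^*$ and $\varphi$, and set $g:=H^*$. Then $g(x,0)=h^{**}(x)=h(x)$. Thus $(u,s)\in\partial g(x,0)$ if and only if $h(x)+H(u,s)=\langle x,u\rangle$. This holds if and only if $u\in\partial h(x)$ and $H(u,s)=h^*(u)$. Therefore $E^*(\partial g)E=T$.

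Now let $\dim X<\infty$. If (i) and (ii) hold, then (iii) holds with $R:=\operatorname{ran}T$, by Theorem 4.3.

(iii)$\Rightarrow$(ii): The set $D:=\operatorname{conv}\big(\operatorname{epi}h^*\cap(R\times\mathbb R)\big)$ is nonempty and $\sigma$-compact, so $D=\operatorname{dom}\varphi$ for some $\varphi\in\Gamma_0$. Let $u\in\partial h(x)$. If $u\in Tx$, then $(u,h^*(u))\in D$. Conversely, let $(u,h^*(u))=\sum_i\lambda_i(u_i,\rho_i)$ be a convex combination with $\lambda_i>0$, $u_i\in R$, and $\rho_i\ge h^*(u_i)$. Then

$$\sum_i\lambda_i\big(h(x)+\rho_i-\langle x,u_i\rangle\big)=0,$$

and every term is nonnegative. So each $u_i$ lies in $R\cap\partial h(x)=Tx$, and hence $u\in Tx$. $\square$

Recall that *total duality* means that the primal and dual Fenchel-Rockafellar problems both have solutions and that there is no duality gap.

**Corollary 5.2.** *Let $\varnothing\ne R\subseteq\mathbb R^n$. There are data $(f,L,g)$ for which $R$ is the set of all $u$ such that*

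$$\text{minimize }\ f(x)-\langle x,u\rangle+g(Lx)$$

*enjoys total duality if and only if $R$ is an $F_\sigma$ set. One may take $f=0$, $Y=\mathbb R^{n+1}$, and $g\circ L=\frac12\|\cdot\|^2$.*

*Proof.* By [2, Theorem 6.5], total duality holds exactly when $u\in\operatorname{ran}(\partial f+L^*(\partial g)L)$. This range is $\sigma$-compact by Theorem 4.3. For the converse, apply Theorem 5.1 to $\operatorname{Id}|_R$ and $h=\frac12\|\cdot\|^2$. $\square$

## 6 The paramonotone case

The proof of Theorem 4.1 gives no control over paramonotonicity, so we need another extension procedure. It averages countably many extensions, an idea also used to construct optimal Lipschitz maps; see Guéritaud and Kassel [6].

**Proposition 6.1.** *Let $G$ be a monotone operator with nonempty graph on a Euclidean space. Suppose that, for every $p\notin\operatorname{ran}(\operatorname{Id}+G)$, the set*

$$C(p):=\{y\mid\operatorname{gra}G\cup\{(y,p-y)\}\text{ is monotone}\}$$

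*has nonempty interior. Then $G$ has a maximally monotone extension $B$ such that every skew pair of distinct points of $\operatorname{gra}B$ lies in $\operatorname{gra}G$.*

*Proof.* We may assume that $G$ is not maximal. Let $\mathcal J$ be the set of resolvents of its maximally monotone extensions. For any map $J$, set

$$e_J(p,p'):=\langle Jp-Jp',p-p'\rangle-\|Jp-Jp'\|^2.$$

This expression is concave in $J$, and $J$ is firmly nonexpansive exactly when $e_J\ge0$.

Let $\mathcal O$ be the set of pairs $(p,p')$ with $p\notin\operatorname{ran}(\operatorname{Id}+G)$ and $p'\ne p$. Fix such a pair and $y\in\operatorname{int}C(p)$. Choose $J_0\in\mathcal J$ with $J_0p=y$, and put $y':=J_0p'$. The inequality

$$\langle\eta-y',p-p'\rangle-\|\eta-y'\|^2\ge0$$

describes a closed ball of radius $\frac12\|p-p'\|>0$ that contains $y$. Hence some $\eta\in C(p)$ satisfies it strictly. The set $\operatorname{gra}G\cup\{(\eta,p-\eta),(y',p'-y')\}$ is monotone. A maximal extension of it provides $J\in\mathcal J$ with $e_J(p,p')>0$.

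So the open sets $\{e_J>0\}$, for $J\in\mathcal J$, cover $\mathcal O$. Choose a sequence $(J_j)_{j\ge1}$ in $\mathcal J$ giving a subcover, and set $J:=\sum_j2^{-j}J_j$. The series converges because the $J_j$ are nonexpansive and agree on $\operatorname{ran}(\operatorname{Id}+G)$. Moreover, $e_J\ge\sum_j2^{-j}e_{J_j}$. Thus $J=J_B\in\mathcal J$, and $e_J>0$ on $\mathcal O$.

Finally, let $(Jp,p-Jp)$ and $(Jp',p'-Jp')$ be distinct and form a skew pair. Then $e_J(p,p')=e_J(p',p)=0$. Hence $p,p'\in\operatorname{ran}(\operatorname{Id}+G)$, and both points lie in $\operatorname{gra}G$. $\square$

**Theorem 6.2.** *Suppose that $\dim X<\infty$. Then $T$ is a p-composite if and only if all of the following hold:*

(a) *$T$ is paramonotone, and all sets $Tx$ and $T^{-1}u$ are convex.*

(b) *$\operatorname{ran}T=\bigcup_{k\ge1}R_k$, where each set $T_k:=\operatorname{gra}T\cap(X\times R_k)$ is closed.*

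(c) *There is a closed convex set $Q\supseteq\operatorname{ran}T$ such that $\operatorname{rec}(T^{-1}u)=N_Q(u)$ for all $u\in\operatorname{ran}T$.*

*Proof.* "$\Rightarrow$": Write $T=L^*BL$ with $B$ paramonotone. Fact 2.1(v) and Theorem 4.3 give (a). As in [2, Remark 5.2],

$$v\in BLx\quad\Rightarrow\quad T^{-1}(L^*v)=L^{-1}B^{-1}v.\tag{9}$$

Indeed, if $v'\in BLx'$ and $L^*v'=L^*v$, then $(Lx,v)$ and $(Lx',v')$ form a skew pair, so $v\in BLx'$. The other inclusion is clear.

Set $R_k:=\{L^*v\mid v\in\operatorname{ran}(BL),\ \|v\|\le k\}$. By (9), $T_k=\{(x,L^*v)\mid v\in BLx,\ \|v\|\le k\}$. This set is closed by weak compactness and Fact 2.1(iii), which proves (b).

The set $Q:=\overline{L^*(\operatorname{ran}B)}$ is convex. For $v\in BLx$ and $u=L^*v$, (9) and Fact 2.1(iii) give

$$d\in\operatorname{rec}(T^{-1}u)\ \Leftrightarrow\ Ld\in N_{\overline{\operatorname{ran}}B}(v)\ \Leftrightarrow\ d\in N_Q(u).$$

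This proves (c).

"$\Leftarrow$": Note that (b) makes each $T^{-1}u$ closed. We proceed in four steps.

*Step 1: normalization.* Subtracting a constant from $T$, we assume that $0\in\operatorname{ri}Q$. Let $\Pi\colon X\to V:=\operatorname{span}Q$ be the orthogonal projection. By (c), the sets $T^{-1}u$ are invariant under translation by $V^\perp$. So $T=\Pi^*T_V\Pi$, where $\operatorname{gra}T_V:=\operatorname{gra}T\cap(V\times V)$, and $T_V$ satisfies (a)–(c) on $V$. It suffices to treat $T_V$. Hence we assume that $0\in\operatorname{int}Q$.

We may take the $R_k$ increasing. Next, replace $R_k$ by the set of those $u\in R_k$ for which some $x\in T^{-1}u$ has $\|(x,u)\|\le k$. The new sets are compact and increasing, and they still satisfy (b).

We claim that, for $q\in\operatorname{int}Q$, the quantity $\langle x,q-u\rangle$ is bounded above on $T_k$. Otherwise, there are $(x_j,u_j)\in T_k$ with

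$$\|x_j\|\to\infty,\qquad x_j/\|x_j\|\to d,\qquad u_j\to u,\qquad\langle d,q-u\rangle\ge0.$$

Choose $x_j'\in T^{-1}u_j$ with $\|x_j'\|\le k$; we may assume that $x_j'\to x'$. Since each $T^{-1}u_j$ is convex and $T_k$ is closed, $x'+\mathbb R_+d\subseteq T^{-1}u$. By (c), $0\ne d\in N_Q(u)$. This forces $\langle d,q-u\rangle<0$, a contradiction.

*Step 2: a paramonotone lift.* Let $(q_i)$ be dense in $\operatorname{int}Q$. Choose $\beta_k\ge k$ such that $\langle x,q_i-u\rangle\le\beta_k$ on $T_k$ for all $i\le k$. The set

$$W:=\bigcup_kT_k\times\left[\beta_k^2,+\infty\right[$$

is closed. Every $(x,u,s)\in W$ satisfies

$$\|u\|\le\sqrt s\qquad\text{and}\qquad(\forall i)\ \ \langle x,q_i-u\rangle\le\beta_i+\sqrt s.\tag{10}$$

Observe that $(x,u,s)\in W$ and $u\in Tx'$ imply $(x',u,s)\in W$. Define $G$ on $X\times\mathbb R$ by

$$G(x,0):=\operatorname{conv}\{(u,s)\mid(x,u,s)\in W\},\qquad G(x,t):=\varnothing\ \text{ if }t\ne0.$$

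As $T$ is convex-valued, $E^*GE=T$. In particular, $G$ is monotone. Furthermore,

$$(u,s)\in G(x,0)\ \text{ and }\ u\in Tx'\quad\Rightarrow\quad(u,s)\in G(x',0).\tag{11}$$

To see this, write $(u,s)=\sum_i\lambda_i(u_i,s_i)$ as a convex combination with $\lambda_i>0$ and $(x,u_i,s_i)\in W$. The numbers $\langle x-x',u_i-u\rangle$ are nonnegative and have weighted mean zero, so they vanish. Paramonotonicity gives $u_i\in Tx'$, and (11) follows. By (a) and (11), $G$ is paramonotone.

*Step 3: $G$ satisfies the hypothesis of Proposition 6.1.* Fix $p=(w,r)\notin\operatorname{ran}(\operatorname{Id}+G)$. Normalize the vectors

$$\big(1,x,u,\langle x,u\rangle,s\big),\qquad(x,u,s)\in W,\tag{12}$$

to unit length, and let $\mathcal C$ be the closure of the resulting set. Because $W$ is closed, every element of $\mathcal C$ with positive first coordinate is a positive multiple of a vector (12). By (10), every other element lies in the convex cone

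$$\mathcal R:=\{(0,a,0,\gamma,\eta)\mid\sigma_Q(a)\le\gamma,\ \eta\ge0\}.$$

Since $0\in\operatorname{int}Q$, we have $\gamma+\eta>0$ on $\mathcal R\smallsetminus\{0\}$.

For $\kappa=(\alpha,a,b,\gamma,\eta)$ and $(y,t)\in X\times\mathbb R$, set

$$\ell(\kappa;y,t):=\alpha\big(\langle y,w-y\rangle+t(r-t)\big)-\langle a,w-y\rangle-\langle y,b\rangle+\gamma-t\eta.$$

At the vector (12), this equals $\langle y-x,w-y-u\rangle+t(r-t-s)$, which is affine in $(u,s)$. Hence the open set

$$\big\{(y,t)\ \big|\ \min_{\kappa\in\mathcal C}\ell(\kappa;y,t)>0\big\}$$

is contained in $C(p)$. Suppose that it is empty. The function $\ell$ is continuous, linear in $\kappa$, and concave in $(y,t)$ when $\alpha\ge0$. The set $\operatorname{conv}\mathcal C$ is compact. The minimax theorem [15] therefore provides $\kappa\in\operatorname{conv}\mathcal C$ with $\ell(\kappa;\cdot,\cdot)\le0$.

If the first coordinate of $\kappa$ is zero, then $\kappa=(0,a,0,\gamma,\eta)$ with $\gamma+\eta>0$. But $\ell(\kappa;\cdot,\cdot)\le0$ forces $a=0$, $\eta=0$, and $\gamma\le0$, which is impossible. So, after rescaling,

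$$\kappa=\sum_i\lambda_i\big(1,x_i,u_i,\langle x_i,u_i\rangle,s_i\big)+(0,a,0,\gamma,\eta),$$

where $\lambda_i>0$, $\sum_i\lambda_i=1$, $(x_i,u_i,s_i)\in W$, and the last vector is in $\mathcal R$. Put $(\bar x,\bar u,\bar s):=\sum_i\lambda_i(x_i,u_i,s_i)$. Maximizing $\ell(\kappa;\cdot,\cdot)$ and using (4), we obtain

$$\begin{aligned}0\ge{}&\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle x_i-x_j,u_i-u_j\rangle+\big(\gamma-\langle a,\bar u\rangle\big)\\&+\tfrac14\|w-\bar x-a-\bar u\|^2+\tfrac14(r-\bar s-\eta)^2.\end{aligned}$$

All four terms are nonnegative, the second because $\bar u\in Q$. Thus they all vanish.

The first term and (a) give $u_i\in Tx_j$ for all $i,j$, and hence $u_i\in T\bar x$. Together with the fourth term, this yields $(\bar u,r)=(\bar u,\bar s+\eta)\in G(\bar x,0)$. The second term gives $a\in N_Q(\bar u)$, so $\bar u\in T(\bar x+a)$ by (c). By (11), $(\bar u,r)\in G(\bar x+a,0)$. The third term now shows that $p\in\operatorname{ran}(\operatorname{Id}+G)$, a contradiction.

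*Step 4: conclusion.* Let $B$ be the extension of $G$ from Proposition 6.1. It is paramonotone because $G$ is. The values of $G$ are invariant under addition of $\{0\}\times\mathbb R_+$, so monotonicity forces $\operatorname{dom}B\subseteq X\times\mathbb R_-$. If $(u,s)\in B(x,0)$, then Fact 2.1(iii) gives $(u,s+1)\in B(x,0)$. The two corresponding points of $\operatorname{gra}B$ are distinct and form a skew pair, so $(u,s)\in G(x,0)$. Therefore $E^*BE=E^*GE=T$. $\square$

**Example 6.3 (a paramonotone composite that is not a p-composite).** Let $X=\mathbb R^2$, and let $T$ have range $\{(0,0),(0,1)\}$, with

$$T^{-1}(0,0)=\mathbb R_+\times\{0\},\qquad T^{-1}(0,1)=\mathbb R_-\times\{1\}.$$

Then $T$ is paramonotone and skew-convex, and its graph is closed. It is a composite by Theorem 4.3. But (c) fails, because $(1,0)\in N_Q(0,0)$ would imply $(1,0)\in N_Q(0,1)$.

**Example 6.4 (a cyclically monotone p-composite that is not a $\partial$-composite).** Let $X=\mathbb R$ and

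$$\operatorname{gra}T=\{(x,x)\mid x\le0\}\cup\{(x,x-1)\mid x>1\}.$$

Theorem 6.2 applies with $R_k=\mathbb R_-\cup\left[1/k,+\infty\right[$ and $Q=\mathbb R$. On the other hand, $0\in\operatorname{ran}T$, and every $\partial h$ extending $T$ has $0\in\partial h(1)$. Since $0\notin T1$, Theorem 5.1(iii) fails.

## 7 Sums of two or more operators

We now require every linear operator to be the identity, so that no auxiliary space is available.

### 7.1 Finite dimensions: two summands suffice

**Theorem 7.1.** *Suppose that $\dim X<\infty$. Then the following are equivalent:*

(i) *$T$ is a sum of finitely many maximally monotone operators.*

(ii) *$T$ is a composite, and either $T$ is maximally monotone or $T=T+N_U$ for some affine hyperplane $U$.*

(iii) *$T$ is a sum of two maximally monotone operators.*

*The same equivalences hold for paramonotone summands and p-composites, and for subdifferential summands and $\partial$-composites.*

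*Proof.* (i)$\Rightarrow$(ii): The sum $T=A_1+\cdots+A_m$ is a composite. Suppose that it is not maximal. Then there is $j$ such that $M:=A_1+\cdots+A_j$ is maximal but $M+A_{j+1}$ is not. By Fact 2.1(iv) and separation, there are $a\ne0$ and $\beta\in\mathbb R$ with $\langle a,\cdot\rangle\le\beta$ on $\operatorname{dom}M$ and $\langle a,\cdot\rangle\ge\beta$ on $\operatorname{dom}A_{j+1}$. Hence

$$\operatorname{dom}T\subseteq U:=\{x\mid\langle a,x\rangle=\beta\}.$$

For $x\in\operatorname{dom}T$, Fact 2.1(iii) gives $a\in\operatorname{rec}(Mx)$ and $-a\in\operatorname{rec}(A_{j+1}x)$. Thus $Tx+\mathbb Ra=Tx$, that is, $T=T+N_U$.

(ii)$\Rightarrow$(iii): If $T$ is maximal, write $T=T+0$. Otherwise, translate so that $U$ is linear, identify $X$ with $U\times\mathbb R$, and let $E\colon U\to X$ be the inclusion. Then $E^*TE$ is a composite on $U$. Proposition 2.2 provides a maximally monotone $B$ on $U\times\mathbb R=X$ with $E^*BE=E^*TE$. Consequently, $B+N_U=T+N_U=T$.

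(iii)$\Rightarrow$(i) is trivial. By Fact 2.1(v) and Proposition 2.2, all steps respect the two subclasses. $\square$

Combined with Theorems 4.3, 5.1, and 6.2, this describes the sums in all three classes. It also identifies their zero sets.

**Corollary 7.2.** *A nonempty set $Z\subseteq\mathbb R^n$ equals $\operatorname{zer}(A+B)$ for some maximally monotone $A,B$ if and only if it is a closed convex set or a convex $F_\sigma$ set with empty interior.*

*Proof.* Necessity follows from Corollary 4.5 and Theorem 7.1. A closed convex set $Z$ equals $\operatorname{zer}(N_Z+0)$. A convex $F_\sigma$ set $Z$ with empty interior lies in a hyperplane $U$. Theorems 4.3 and 7.1 then apply to the operator with graph $Z\times(U-U)^\perp$. $\square$

### 7.2 Infinite dimensions: every summand counts

We use the Lusternik-Schnirelmann theorem [10, Theorem 2.1.1]: if $m$ closed sets cover the unit sphere of $\mathbb R^m$, then one of them contains a pair of antipodal points.

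**Theorem 7.3.** *Suppose that $\dim X=\infty$, and let $m\ge1$. Then some sum of $m+1$ normal cone operators of closed convex cones in $X$ is not a sum of $m$ maximally monotone operators.*

*Proof.* We construct closed convex cones $C_0,\dots,C_m$ whose sum is not a sum of $m$ closed convex sets. This suffices: the operator $T:=\sum_iN_{C_i^\ominus}$ has $T0=\sum_iC_i$, and maximally monotone operators have closed convex values.

Identify a closed subspace of $X$ with $\mathbb R\times\ell^2(\mathbb R\times\mathbb R^m)$, and write its elements as $\xi=(\tau,(\lambda_k,v_k)_{k\ge1})$. Let $e_0,\dots,e_m$ be the vertices of a simplex containing the unit ball of $\mathbb R^m$. Define convex cones

$$\begin{aligned}\Omega&:=\Big\{\xi\ \Big|\ (\forall k)\ \|v_k\|\le k\lambda_k,\ \ \tau=\sum_k\lambda_k\Big\},\\ C_i&:=\{\xi\in\Omega\mid(\forall k)\ k\lambda_k\le\langle v_k,e_i\rangle\}.\end{aligned}$$

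For $\xi\in C_i$, the Cauchy-Schwarz inequality gives

$$0\le\sum_{k>N}\lambda_k\le\|e_i\|\,\|\xi\|/\sqrt N.$$

Hence the equation $\tau=\sum_k\lambda_k$ passes to limits of sequences in $C_i$, and $C_i$ is closed.

For a unit vector $\omega\in\mathbb R^m$, let $g_{k,\omega}$ be the element with $\tau=1$, $(\lambda_k,v_k)=(1,k\omega)$, and all other entries zero. Since $\max_i\langle\omega,e_i\rangle\ge1$, it belongs to some $C_i$.

Suppose that $\sum_{i=0}^mC_i=\sum_{j=1}^mD_j$, with each $D_j$ closed and convex. Translating the $D_j$ by vectors that sum to zero, we may assume that $0\in D_j$ for all $j$. Then $D_j\subseteq\sum_iC_i\subseteq\Omega$.

We claim that each $g_{k,\omega}$ lies in some $D_j$. Write $m\,g_{k,\omega}=\sum_j\xi^j$ with $\xi^j\in D_j$. By the definition of $\Omega$, all entries of $\xi^j$ with index different from $k$ vanish. Moreover,

$$mk=\sum_j\langle v_k^j,\omega\rangle\le\sum_j\|v_k^j\|\le\sum_jk\lambda_k^j=mk.$$

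Equality holds throughout, so $\xi^j=\lambda_k^jg_{k,\omega}$. Some $\lambda_k^j$ is at least $1$. For this $j$, we have $g_{k,\omega}\in[0,\xi^j]\subseteq D_j$, as claimed.

Thus, for each $k$, the $m$ closed sets $\{\omega\mid g_{k,\omega}\in D_j\}$ cover the unit sphere of $\mathbb R^m$. One of them contains an antipodal pair. The corresponding $D_j$ contains

$$p_k:=\tfrac12(g_{k,\omega}+g_{k,-\omega}),$$

which has $\tau=\lambda_k=1$ and all other entries zero. The same $j$ occurs for infinitely many $k$, and $p_k\rightharpoonup(1,0)$. Since $D_j$ is weakly closed, $(1,0)\in D_j\subseteq\Omega$. This contradicts the equation $\tau=\sum_k\lambda_k$. $\square$

**Remark 7.4.** By Theorems 7.1 and 7.3, the sums of two maximally monotone operators on $X$ form a class closed under addition if and only if $\dim X<\infty$. In contrast, Proposition 2.2 writes every finite sum, in every dimension, as $E^*\widehat BE$ with a single maximally monotone operator on $X\times\mathbb R$. Two infinite-dimensional questions are not settled here: the description of p-composites, and the description of sums with a prescribed number of summands.
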